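# Expressivity Separations without Contextuality in Neural Sequence Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual recurrent neural networks (CRNNs) outperform classical networks at producing the outcomes of sequential continuous variable Pauli measurements. The known explanation has two steps: the operators contain a Mermin–Peres magic square and so are contextual, and contextuality defeats small classical models. We ask whether either step can be reversed, and show that neither can. The CRNN on one mode is exactly noncontextual, and its task can be performed word for word with no memory. Nevertheless, no continuous online network of any latent dimension performs this task. On an explicit family of tests, every digital or noisy network has limiting success probability at most $5/6$, which is optimal. We also show that every normalizable state of one mode is strongly contextual for six fixed operators, although one mode has no magic square. Finally, we construct contextual groups of Pauli operators whose shortest contradiction is arbitrarily long.

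## I. Introduction

A proof that a quantum model is more expressive than classical ones is most useful when it identifies the responsible resource, since one can then look for that resource in data. Contextuality is a leading candidate. Anschuetz, Hu, Huang, and Gao [1] introduced CRNNs, which measure continuous variable (CV) Pauli operators in sequence on an $n$-mode Gottesman–Kitaev–Preskill (GKP) state [2]. They proved that a locally Lipschitz online network needs latent dimension at least $n(n-3)/2$ to produce consistent outcomes. Anschuetz and Gao later obtained arbitrary polynomial separations for related models [3]. Both proofs locate a Mermin–Peres magic square [4] among the measured operators.

These results show that a magic square suffices. Here we ask whether it is needed. Does a CRNN that defeats classical networks have to be contextual? Does a contextual vocabulary have to contain a magic square? For qubit Pauli operators closed under commuting products, the second question has a positive answer [5, 6].

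The natural test case is a single mode. Clifton's Kochen–Specker argument for position and momentum uses two modes and leaves one mode open [7]. Myrvold found a one-mode obstruction under an added continuity assumption [8]. Asadian *et al.* proved that one mode has no exact magic square, and built approximate ones [9]. None of these works excludes a larger exact contradiction.

We prove that there is none, and that all statistics of the one-mode CRNN have a noncontextual model. We then show that this CRNN is still separated from continuous networks. The separation holds for every latent dimension, so it removes the dimension hypothesis from the main-text theorem of Ref. [1]. A second separation tolerates both inexact outputs and a constant failure probability. Its source is that every noncontextual value assignment is nonmeasurable. Nonmeasurable hidden variables were considered in a different setting by Pitowsky [10].

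The noncontextuality of one mode turns out to be a relative of Monsky's theorem that a square cannot be cut into an odd number of triangles of equal area [11], and we use his 2-adic method. It implies Stein's conjecture on balanced polygons [12], which Rudenko proved for rational dissections [13] and Krachun recently proved in general [14]. We claim no credit for that statement, and the arithmetic step of our proof (Lemma 4) should be regarded as a dual form of results in this line of work. Our contributions are its connection to contextuality, the hidden variable model, the separations, and the two constructions of Sec. IV.

## II. Classical and Quantum Translation Models

### A. Classical Online Models

An online model has a latent space $L$, an initial state $\lambda_0$, and cells $\mathcal F_i(\lambda_{i-1},x_i)=(y_i,\lambda_i)$. The cells may depend measurably on a shared random seed, which is not counted as memory. We consider three classes.

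- A model is *continuous* if $L$ is any topological space and the cells are continuous for each seed. This includes the locally Lipschitz models of Ref. [1].
- A model is *digital* if $L$ is countable and the cells are Borel functions of their arguments and the seed.
- A model is *noisy* if $L=\mathbb R^d$, the cells are Borel in the same sense, and an independent random vector with a density is added to the latent state after each step. The noise may be arbitrarily weak.

### B. Contextual Recurrent Neural Networks

We set $\hbar=1/2$ and $\mathbb T=\mathbb R/\mathbb Z$. A *word* is a vector $x=(x^q,x^p)\in\mathbb R^{2n}$, describing the operator
$$W(x)=\exp\!\big(2\mathrm i\sqrt\pi\,(x^q\cdot\hat q+x^p\cdot\hat p)\big).$$
With $\omega(a,b)=a^q\cdot b^p-a^p\cdot b^q$, we have $W(a)W(b)=\mathrm e^{-\mathrm i\pi\omega(a,b)}W(a+b)$. Two words therefore *commute* exactly when $\omega(a,b)\in\mathbb Z$.

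A CRNN begins in an ideal GKP state. On reading $x$, it measures $W(x)$ and outputs the $y\in\mathbb T$ for which the observed eigenvalue is $\mathrm e^{2\pi\mathrm iy}$.

**Definition 1** ($(k,n)$ stabilizer measurement translation [1], informal). Given $k$ words on $n$ modes, output a sequence of outcomes that the CRNN could have produced.

This is the task in the main text of Ref. [1], and we formalize it in Appendix A. The appendix of Ref. [1] uses a variant that begins with homodyne measurements, which we treat in Proposition 1.

### C. Word-for-Word Translation

**Definition 2** (Dictionary). A *dictionary* on a group $G$ of words is a function $f:G\to\mathbb T$ such that
$$f(a+b)=f(a)+f(b)+\tfrac12\omega(a,b)\qquad\text{whenever }\omega(a,b)\in\mathbb Z. \tag{1}$$
We call $G$ *contextual* if it has no dictionary.

Equation (1) is the Kochen–Specker product rule for the values $\mathrm e^{2\pi\mathrm if(x)}$. A magic square is an inconsistent set of such equations, and $\mathbb R^{2n}$ contains one for every $n\ge2$.

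## III. Bounds on One-Mode Translation

We first show that one mode has no inconsistent set of any size. The full statement and proof are in Appendix B.

**Theorem 1** (One mode is noncontextual, informal). *There is a dictionary $f$ on $\mathbb R^2$ such that the memoryless model $y_i=f(x_i)$ performs the $(k,1)$ task for every $k$. A noncontextual hidden variable model reproduces the exact output distribution of the one-mode CRNN.*

*Proof sketch.* Extend the 2-adic absolute value to $\mathbb R$, and link two words when their symplectic product has absolute value at most one. Commuting words are linked. In the plane, two words linked to a 2-adically longer word are linked to each other. We can therefore assign values to any finite set in order of length, because each new word is constrained by only one mutually linked set. Compactness gives $f$. Adding a random character to $f$ gives the hidden variable. ∎

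No such dictionary is well behaved.

**Lemma 1** (Three lines). *Let $\omega(u,v)=\pm1$. Suppose that $f(tw)=c_wt \bmod 1$ for $t\in\{1,\sqrt2\}$ and $w\in\{u,v,u+v\}$, with each $c_w$ real. Then Eq. (1) fails for $(u,v)$ or for $(\sqrt2u,\sqrt2v)$. In particular, no dictionary on $\mathbb R^2$ is Lebesgue measurable.*

*Proof.* Put $\delta=c_{u+v}-c_u-c_v$. The two equations say that $\delta\in\frac12+\mathbb Z$ and $\sqrt2\,\delta\in\mathbb Z$. This contradicts the irrationality of $\sqrt2$.

A dictionary is additive on each line through the origin. By Fubini's theorem, a measurable dictionary is measurable on almost every such line, and so has the form $t\mapsto ct$ there. Any three distinct lines contain vectors $u$, $v$, $u+v$ with $\omega(u,v)=\pm1$. ∎

This irregularity is enough to defeat classical networks, even when they have memory. The full statements and proofs are in Appendix C.

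**Theorem 2** (Separation without contextuality, informal). *No continuous model performs the $(3,1)$ task, whatever its latent space. Furthermore, there are distributions $\mathcal D_N$ on four-word sentences on which every digital or noisy model succeeds with probability at most $5/6+o(1)$ as $N\to\infty$, even with a constant output tolerance. The constant $5/6$ is optimal.*

*Proof sketch.* Reading the short word $x/p$ fixes the value of $x$. As $p\to\infty$, all such words approach the zero word. A continuous model that has just read the zero word must therefore answer according to a continuous dictionary, which Lemma 1 forbids.

For the second claim, we prepare one of two nearly equal GKP lattices. They contain nearly equal triangles with symplectic products $N^2$ and $N^2-1$, which have opposite parity. A digital or noisy model eventually treats the two cases alike, and so errs on one of the six sides. ∎

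## IV. Contextuality without Magic Squares

Theorem 1 relies on the initial state being ideal. Fix $u,v\in\mathbb R^2$ with $\omega(u,v)=1$ and an integer $m\ge1$. Arrange the six operators
$$A_{j,w}=W(\sqrt j\,w),\qquad j\in\{m,m+1\},\quad w\in\{u,v,u+v\},$$
in two rows and three columns. The operators in each row and in each column commute exactly. In the style of Refs. [9, 15], define
$$\mathcal B_m=\sum_{j}(-1)^j\operatorname{Re}\langle A_{j,u}A_{j,v}A_{j,u+v}^\dagger\rangle+\sum_w\operatorname{Re}\langle A_{m+1,w}A_{m,w}^\dagger\rangle .$$

**Theorem 3** (Normalizable states are contextual).

*(a) For $m=1$, there are five events, one for each row and column, that have probability one in every density operator. No assignment of outcomes to the six operators satisfies all five.*

*(b) Every mixture of outcome assignments has $\mathcal B_m\le5\cos(\pi/5)$. Every density operator has $\mathcal B_m\to5$ as $m\to\infty$.*

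*Proof.* (a) The outcomes in each row obey Eq. (1). The two operators in a column are functions of one self-adjoint quadrature, so their outcomes are almost surely $(c,\sqrt2c)$ modulo one for some real $c$. By Lemma 1, these five events are inconsistent.

(b) For a fixed assignment, $\mathcal B_m=\sum_{i=1}^5\cos\theta_i$ with $\theta_i\in[-\pi,\pi]$. A signed sum of the $\theta_i$ equals $\pi$ modulo $2\pi$, so $\sum_i|\theta_i|\ge\pi$. If some $|\theta_i|\ge\pi/2$, then $\mathcal B_m\le4<5\cos(\pi/5)$. Otherwise the bound follows from concavity of the cosine on $[0,\pi/2]$.

In quantum mechanics, $\mathcal B_m=2+\sum_w\operatorname{Re}\langle W(\epsilon w)\rangle$ with $\epsilon=\sqrt{m+1}-\sqrt m$. This tends to $5$ by strong continuity of $W$. ∎

As an example, choose the three vectors $w$ to have equal length, so that $|w|^2=2/\sqrt3$. The vacuum has $\langle W(x)\rangle=\mathrm e^{-\pi|x|^2/2}$, and thus
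$$\mathcal B_1=2+3\,\mathrm e^{-\pi(3-2\sqrt2)/\sqrt3}\approx4.198>4.045\approx5\cos(\pi/5).$$
The largest coherent amplitude used is about $2.7$. Unlike the one-mode test of Ref. [9], this test involves no approximate commutation.

With more modes, even purely algebraic contextuality need not come from a magic square.

**Theorem 4** (Arbitrarily long contradictions). *For every $\ell$ there is a finitely generated contextual group of words, on finitely many modes, in which any $\ell$ instances of Eq. (1) can be satisfied simultaneously. For large $\ell$, this group contains no magic square.*

The proof, in Appendix D, places operators on the edges of a large torus and uses irrational phases to eliminate all unwanted commutation.

## V. Outlook

For CV Pauli measurements, a magic square implies contextuality, and contextuality obstructs classical translation. We have shown that both converses fail. In particular, a separation from continuous networks does not by itself certify contextuality.

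Our separations concern the infinite precision CRNN, as do those of Ref. [1], and we do not claim a memory advantage at finite energy. Some restriction on the classical model is unavoidable, since a noiseless discontinuous network can store the sentence and simulate the CRNN. The limit in Theorem 2 is also taken with the model fixed. We do not know whether a single distribution forces a constant error on every measurable word-for-word model. It also remains open whether Theorem 4 holds on two modes.

## Appendix A: Background on Stabilizer Updates

A *character* means any homomorphism to $\mathbb T$, with no continuity assumed. Since $\mathbb T$ is divisible, a character of a subgroup of an abelian group extends to the whole group. We need a twisted form of this fact.

**Lemma 2** (Extension). *Let $H\subseteq H'$ be abelian groups, and let $\beta:H'\times H'\to\mathbb T$ be symmetric and biadditive. Any $\chi:H\to\mathbb T$ with $\chi(a+b)=\chi(a)+\chi(b)+\beta(a,b)$ extends to a function on $H'$ with the same property.*

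*Proof.* The operation $(a,s)+(b,t)=(a+b,\,s+t-\beta(a,b))$ makes $H'\times\mathbb T$ an abelian group. The hypothesis says that $(a,s)\mapsto\chi(a)+s$ is a character of the subgroup $H\times\mathbb T$. Extend this character and evaluate it at $(a,0)$. ∎

A *stabilizer state* is a pair $(S,\chi)$, where $S$ is a group of pairwise commuting words and $\chi$ is a dictionary on $S$. It has $\langle W(x)\rangle=\mathrm e^{2\pi\mathrm i\chi(x)}$ for $x\in S$ and $\langle W(x)\rangle=0$ otherwise. The square GKP state on one mode has $S=\mathbb Z^2$ and $\chi(z)=z_1z_2/2$. Our results hold for any fixed initial stabilizer state $(S_0,\chi_0)$.

Write $x^\perp$ for the group of words that commute with $x$. Measuring $W(x)$ follows the usual stabilizer rule.

1. Let $r\ge0$ generate the group $\{j\in\mathbb Z:jx\in S\}$. The *allowed* outcomes are the solutions of $ry=\chi(rx)$, and the outcome is uniform among them.
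2. The new group is $S'=(S\cap x^\perp)+\mathbb Zx$. The new dictionary $\chi'$ agrees with $\chi$ on $S\cap x^\perp$ and has $\chi'(x)=y$.

To see that $\chi'$ exists and is unique, apply Lemma 2 with $\beta=\omega/2$. The extensions from $S\cap x^\perp$ to $S'$ differ by characters of the quotient $\mathbb Z/r\mathbb Z$, so they correspond bijectively to the allowed outcomes.

**Definition 3** ($(k,n)$ stabilizer measurement translation). A model *performs* the task if, on each sentence of $k$ words, every output is almost surely allowed given the earlier words and outputs.

Our lower bounds use only that a measured word joins $S$, that a word in $S$ has outcome $\chi(x)$, and that a word in $S$ keeps its value when a commuting word is measured.

## Appendix B: Proof of Noncontextuality

### 1. Existence of a Dictionary

As in Ref. [11], we use the fact that the 2-adic absolute value extends from $\mathbb Q$ to $\mathbb R$. That is, there is a multiplicative map $|\cdot|_2:\mathbb R\to[0,\infty)$, vanishing only at zero, with
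$$|s+t|_2\le\max(|s|_2,|t|_2),\qquad |2|_2=\tfrac12 .$$
The set $O=\{t:|t|_2\le1\}$ is a ring containing $\mathbb Z$, and $1\notin2O$. The class of $1$ in $\mathbb R/2O$ therefore has order two. Hence there is a character $\psi$ of $\mathbb R$ with $\psi(2O)=0$ and $\psi(1)=1/2$.

For $x\in\mathbb R^2$, put $\|x\|=\max(|x^q|_2,|x^p|_2)$. Call $a$ and $b$ *linked* if $\omega(a,b)\in O$.

**Lemma 3** (Longest word). *If $a$ and $b$ are linked to $x$, and $\|a\|,\|b\|\le\|x\|$, then $a$ and $b$ are linked.*

*Proof.* If $x=0$, then $a=b=0$. Otherwise, the planar identity
$$\omega(a,b)\,x+\omega(b,x)\,a+\omega(x,a)\,b=0$$
gives $|\omega(a,b)|_2\,\|x\|\le\max(\|a\|,\|b\|)\le\|x\|$. ∎

This is the only place where we use $n=1$. The next argument follows the pattern of Vorob'ev's extension theorem for acyclic families [16].

**Lemma 4.** *There is a dictionary on $\mathbb R^2$.*

*Proof.* Suppose that a set $C$ of words is pairwise linked. Then $\omega$ takes values in $O$ on the group $\langle C\rangle$ that it generates. The form $\beta=\psi\circ\omega$ is symmetric there, because $\beta(a,b)-\beta(b,a)=\psi(2\omega(a,b))=0$. Call a function on $C$ *good* if it extends to a function on $\langle C\rangle$ that obeys the identity of Lemma 2 for this $\beta$.

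Take distinct words $x_1,\dots,x_N$ with $\|x_1\|\le\dots\le\|x_N\|$. We define $f(x_j)$ inductively so that $f$ is good on every pairwise linked subset of $\{x_1,\dots,x_j\}$.

Let $C_j$ be the set of earlier words linked to $x_j$. By Lemma 3, $C_j\cup\{x_j\}$ is pairwise linked. By induction, $f|_{C_j}$ extends to $\langle C_j\rangle$. By Lemma 2, it extends further to $\langle C_j\cup\{x_j\}\rangle$. Let $f(x_j)$ be the value of this extension at $x_j$. Every pairwise linked subset of $\{x_1,\dots,x_j\}$ that contains $x_j$ lies in $C_j\cup\{x_j\}$, so the induction continues.

If $a$ and $b$ commute, then $\{a,b,a+b\}$ is pairwise linked and $\beta(a,b)=\omega(a,b)/2$. Any finite set of instances of Eq. (1) can therefore be satisfied. Each instance defines a closed subset of the compact space $\mathbb T^{\mathbb R^2}$, so all of them can be satisfied at once. ∎

For comparison with Refs. [12–14], suppose that the oriented sides of a polygon in each direction sum to zero. Cut the polygon into $N$ triangles of area $1/2$. By Eq. (1), the values of $f$ on the counterclockwise sides of each triangle sum to $1/2$. In each direction, the sides of all the triangles sum to the zero vector, and $f$ is additive on lines. Thus $N/2=0$ in $\mathbb T$, so $N$ is even. This is Stein's conjecture.

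### 2. A Noncontextual Model of the CRNN

**Theorem 5** (One mode is noncontextual). *Let $n=1$.*

*(a) There is a dictionary $f_0$ on $\mathbb R^2$ such that $y_i=f_0(x_i)$ performs the $(k,1)$ task for every $k$.*

*(b) The output distribution of the CRNN on every sentence is reproduced by a model whose hidden state is a dictionary $f$. On reading $x$, this model outputs $f(x)$ and leaves $f$ unchanged on $x^\perp$.*

*Proof.* (a) Take any dictionary $f$ on $\mathbb R^2$. Then $\chi_0-f$ is a character of $S_0$. Extend this character to $\mathbb R^2$ and add it to $f$. The result is a dictionary $f_0$ that extends $\chi_0$.

Suppose that the current state has $\chi=f_0|_S$. The output $f_0(x)$ is allowed, since $rf_0(x)=f_0(rx)=\chi(rx)$. By uniqueness of the update, $\chi'=f_0|_{S'}$. The claim follows by induction.

(b) We adapt Wigner function simulation [17]. The characters of $\mathbb R^2$ form a compact group under pointwise convergence. For a subgroup $H\subseteq\mathbb R^2$, let $H^\circ$ be the closed subgroup of characters that vanish on $H$. We have
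$$H^\circ+K^\circ=(H\cap K)^\circ. \tag{2}$$
For the nontrivial inclusion, take $\xi\in(H\cap K)^\circ$. There is a character of $H+K$ equal to $0$ on $H$ and to $\xi$ on $K$. Any extension $\xi_1$ of it has $\xi_1\in H^\circ$ and $\xi-\xi_1\in K^\circ$.

The model starts with $f$ Haar distributed on $f_0+S_0^\circ$. After outputting $f(x)$, it adds to $f$ an independent Haar random element of $(x^\perp)^\circ$.

We claim that, given the past outputs, $f$ is Haar distributed on a coset of $S^\circ$ whose elements extend $\chi$. Assume this before reading $x$. Evaluation at $x$ maps $S^\circ$ onto $\{y:ry=0\}$, so $f(x)$ is uniform among the allowed outcomes. Given $f(x)=y$, the hidden state is Haar distributed on a coset of $(S+\mathbb Zx)^\circ$. After the update it is Haar distributed on a coset of
$$(S+\mathbb Zx)^\circ+(x^\perp)^\circ=\big((S+\mathbb Zx)\cap x^\perp\big)^\circ=(S')^\circ,$$
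where we used Eq. (2) and $x\in x^\perp$. The values on $S\cap x^\perp$ and at $x$ are unchanged, so the new hidden state extends $\chi'$. ∎

### 3. Limits of Memoryless Translation

We now show that Theorem 5(a) fails for two small changes to the task, even with arbitrary cells. The mechanism is the two-word distinguishing sequence of Ref. [1].

**Lemma 5.** *Suppose that three prefixes of equal length bring a deterministic model to the same latent state, with stabilizer states $(S_i,\chi_i)$, and that the model is correct on all two-word continuations. If $a\in S_1$ and $b\in S_2$ commute and $a+b\in S_3$, then*
$$\chi_3(a+b)=\chi_1(a)+\chi_2(b)+\tfrac12\omega(a,b).$$

*Proof.* Append the words $a$ and $a+b$. The outputs $y,y'$ are the same for all three prefixes. The first prefix forces $y=\chi_1(a)$. The second forces $y'=y+\chi_2(b)+\omega(a,b)/2$. The third forces $y'=\chi_3(a+b)$. ∎

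**Proposition 1.** *Consider deterministic models with arbitrary cells.*

*(a) The $(4,2)$ task requires an infinite latent space.*

*(b) The $(3,1)$ task with its first measurement replaced by homodyne detection requires an uncountable latent space.*

*Proof.* (a) For an integer $e$ and $t\in\mathbb R^2$, let $v_e(t)$ be the word with $x^q=(t_1,t_2)$ and $x^p=e(t_2,t_1)$. Then
$$\omega(v_e(t),v_{e'}(t'))=(e'-e)(t_1t_2'+t_2t_1').$$
Suppose that $L$ is finite. Take $E>2|L|$ and $D=2(E!)^3$. For $1\le e\le E$, read the prefix $v_e(1/D,0),\,v_e(0,1/D)$. The resulting stabilizer group contains $v_e(t)$ for all $t\in D^{-1}\mathbb Z^2$, with a value that is additive in $t$.

Three of these prefixes, indexed by $e_1,e_2,e_3$, reach the same latent state. Put $\alpha=e_2-e_3$, $\beta=e_3-e_1$, and $\gamma=e_2-e_1$. For $a=v_{e_1}(\alpha t)$ and $b=v_{e_2}(\beta t)$, we have
$$a+b=v_{e_3}(\gamma t),\qquad\omega(a,b)=2\alpha\beta\gamma\,t_1t_2 .$$
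The quantity $\chi_3(a+b)-\chi_1(a)-\chi_2(b)$ is additive in $t$. By Lemma 5, it vanishes at $(1,0)$ and at $(0,1/(2\alpha\beta\gamma))$, but equals $1/2$ at their sum. This is a contradiction.

(b) Homodyne detection along $w$ puts the line $\mathbb Rw$ in $S$, with $\chi(tw)=ct$ for a real $c$. By Lemmas 5 and 1, no three directions can lead to the same latent state. ∎

## Appendix C: Proofs of the Separations

### 1. Continuous Models

**Theorem 6** (Continuous lower bound). *For every $n\ge1$, no continuous model performs the $(3,n)$ task.*

*Proof.* We use only words on the first mode. Fix a seed. The outputs are then continuous functions $Y_1(x_1)$, $Y_2(x_1,x_2)$, and $Y_3(x_1,x_2,x_3)$. Put $g(x)=Y_2(0,x)$, and suppose that the outputs are allowed on all the sentences used below.

Let $p$ be a positive integer. After the word $c/p$ is read, $c$ lies in $S$. Correctness on the sentence $(c/p,c,0)$ shows that its value is $Y_2(c/p,c)$.

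Let $a$ and $b$ commute. Both $a+b$ and $b$ commute with $a$, so
$$Y_3\big(\tfrac{a+b}p,a,a+b\big)=Y_2\big(\tfrac{a+b}p,a+b\big),$$
$$Y_3\big(\tfrac bp,a,a+b\big)=Y_2\big(\tfrac bp,a\big)+Y_2\big(\tfrac bp,b\big)+\tfrac12\omega(a,b).$$
As $p\to\infty$, both left sides tend to $Y_3(0,a,a+b)$. Hence $g$ satisfies Eq. (1) for $(a,b)$.

Fix $u,v$ with $\omega(u,v)=1$. Apply this conclusion to all pairs of rational multiples of each $w\in\{u,v,u+v\}$. Since $g$ is continuous, it has the form $g(tw)=c_wt$. Applying it also to $(u,v)$ and $(\sqrt2u,\sqrt2v)$ contradicts Lemma 1.

Thus every seed fails on some sentence in a fixed countable list. One sentence in the list therefore fails with positive probability. ∎

### 2. Digital and Noisy Models

Let $N\ge2$ be even. For $j\in\{0,1\}$, put
$$t_j=\sqrt{N^2-j},\qquad\rho_j=\sqrt{(N-j)/(N+j)}.$$
To sample from $\mathcal D_N$, draw $r,s\in[1,2]$, $j\in\{0,1\}$, and $i\in\{1,2,3\}$ uniformly and independently. Put $w_1=(r,0)$, $w_2=(0,1/r)$, and $w_3=w_1+w_2$. The sentence is
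$$x_1=\rho_jw_1,\qquad x_2=w_2/\rho_j,\qquad x_3=(s+N-t_j)\,w_i,\qquad x_4=(s+N)\,w_i .$$

Here $\omega(x_1,x_2)=1$, $t_jw_1=(N+j)x_1$, and $t_jw_2=(N-j)x_2$. After two words, $t_jw_i$ therefore lies in $S$, with value
$$c_{j,1}=(N+j)y_1,\qquad c_{j,2}=(N-j)y_2,\qquad c_{j,3}=c_{j,1}+c_{j,2}+j/2. \tag{3}$$
This word is parallel to $x_3$, and $x_4=x_3+t_jw_i$. Every correct translation thus has zero *error*
$$E=y_4-y_3-c_{j,i}.$$
Write $|E|$ for the distance from $E$ to $0$ in $\mathbb T$.

**Theorem 7** (Robust lower bound). *For every digital or noisy model and every $0\le\theta<1/12$,*
$$\limsup_{N\to\infty}\ \Pr_{\mathcal D_N}\big[\,|E|\le\theta\,\big]\le\tfrac56 .$$
*The model that always outputs $0$ attains $5/6$.*

*Proof.* We use two standard facts. First, by Lusin's theorem, a Borel map $\Phi$ from $\mathbb R$ to a separable metric space satisfies $\Phi(\cdot+\epsilon)\to\Phi$ in measure on bounded intervals as $\epsilon\to0$. Second, small translates of a probability density are close to it in total variation. We give a countable $L$ the discrete metric.

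Run the model on all six pairs $(j,i)$ with the same $r$, $s$, and seed. In the noisy case, include the noise after the first word in the seed. We couple the remaining noise as follows.

*After two words.* For a fixed seed, the latent state before the second noise is added is a Borel function of $\rho_jr$. Since $\rho_0=1$ and $\rho_1\to1$, the first fact, applied in the variable $\log r$, shows that the distance between the states for $j=0$ and $j=1$ tends to zero in probability. In the digital case, they are then equal with probability $1-o(1)$. In the noisy case, a maximal coupling of the two noise vectors makes the states equal with probability $1-o(1)$. The three runs with a given $j$ share this noise, and they share $y_1$ and $y_2$.

*After three words.* Let $\lambda$ be the latent state after two words for $j=0$. The joint law of the seed, $r$, and $\lambda$ does not depend on $N$, and these variables are independent of $s$. Condition on them and apply the first fact to $s\mapsto\mathcal F_3(\lambda,sw_i)$, with shift $\epsilon=N-t_1\to0$. By dominated convergence, the third outputs in runs $(0,i)$ and $(1,i)$ differ by $o(1)$ in probability. The same holds for their latent states before noise. Coupling the noise separately for each $i$ again makes the latent states equal with probability $1-o(1)$.

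*The last word.* The word $x_4$ does not depend on $j$. Runs $(0,i)$ and $(1,i)$ therefore have the same fourth output with probability $1-o(1)$.

Let $E_{j,i}$ be the six errors. By Eq. (3),
$$(E_{1,1}+E_{1,2}-E_{1,3})-(E_{0,1}+E_{0,2}-E_{0,3})\longrightarrow\tfrac12$$
in probability. Since $6\theta<1/2$, at least one error exceeds $\theta$ with probability $1-o(1)$. Each run has the correct marginal law, so averaging over $(j,i)$ proves the bound.

The constant model has $E=0$ unless $(j,i)=(1,3)$, in which case $E=1/2$. ∎

## Appendix D: Proof of Theorem 4

Parity proofs on surfaces are familiar from Ref. [18]. The work here is to ensure that the entire generated group contains no shorter proof.

*The group.* Take $M\ge7$ with $2M^2>\ell$. Triangulate a torus with vertex set $V=(\mathbb Z/M)^2$ by joining $k$ to $k+d$ for $d\in\{\pm(1,0),\pm(0,1),\pm(1,1)\}$. There are $2M^2$ faces. A *rhombus* is a pair of faces sharing an edge. We use three properties of this graph:

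- Pairwise adjacent vertices lie in one face.
- Adjacent vertices have exactly two common neighbors.
- Nonadjacent vertices have at most two common neighbors. They have two only when they are the far corners of a rhombus, which is then unique.

Let $G=\mathbb Z^V\oplus\mathbb Z^2$, with basis vectors $e_k$ and $\varepsilon_1,\varepsilon_2$. Write $\bar x$ for the projection of $x\in G\otimes\mathbb Q$ to $\mathbb Q^V$. Give the edge from $k$ to $k+d$ the vector $(e_{k+d}-e_k,\,d)$. The counterclockwise edge vectors $a,b,c$ of a face $T$ sum to zero. Put $\kappa_T=a\wedge b$.

Identify $e_k\wedge e_l$ with the oriented edge from $k$ to $l$. The projection of $\kappa_T$ to $\Lambda^2\mathbb Q^V$ is then the boundary $\partial T$. The projection of $\sum_Tz_T\kappa_T$ therefore vanishes exactly when $z$ is constant. Summing over translates cancels the mixed terms, so
$$\sum_T\kappa_T=2M^2\,\varepsilon_1\wedge\varepsilon_2. \tag{4}$$
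It follows that the $\kappa_T$ are linearly independent.

Extend them to a basis of $\Lambda^2(G\otimes\mathbb Q)$. Define a real alternating form $\omega$ as follows. It equals $1$ on one $\kappa_T$ and $0$ on the others. On the remaining basis elements, it takes values that, together with $1$, are linearly independent over $\mathbb Q$. If $\Omega$ is the matrix of this form, then $x\mapsto(x,\Omega x/2)$ realizes $G$ as a group of words on $M^2+2$ modes.

*Contextuality.* A dictionary would satisfy
$$f(a)+f(b)+f(c)=\tfrac12\omega(a,b) \tag{5}$$
on every face. Each edge occurs once in each direction, and $f(-a)=-f(a)$. Summing over the faces gives $0=1/2$.

*Commuting pairs.* Let $a,b\in G$ be linearly independent and commuting. By the choice of $\omega$, we have $a\wedge b=\sum_Tz_T\kappa_T$ with rational $z_T$. If $z$ is constant, Eq. (4) shows that $a$ and $b$ span the plane $\Pi_0=\operatorname{span}(\varepsilon_1,\varepsilon_2)$.

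Otherwise, $\bar a\wedge\bar b=\partial z$ is a nonzero cycle. Its support is a complete multipartite graph: the vertices are those with $(\bar a_k,\bar b_k)\ne0$, and the classes are the lines spanned by these vectors. Since $\partial z$ is a cycle, every vertex of the support has degree at least two.

We claim that the support lies in a rhombus. This is clear if its vertices are pairwise adjacent on the torus. If not, two nonadjacent vertices lie in one class. All vertices outside that class are common neighbors of these two, and there are at least two such vertices. They are thus exactly the ends of the shared edge of a rhombus. Every vertex of the class is adjacent to both ends, so the class consists of the two far corners.

Let $h$ be the vector of the shared edge, and let $Q$ be the three-dimensional span of the edge vectors of the rhombus. The cycle $\partial z$ is a combination of the boundaries of the two faces. Using Eq. (4), we obtain
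$$a\wedge b=h\wedge x+\mu\,\varepsilon_1\wedge\varepsilon_2$$
with $x\in Q$, $\mu\in\mathbb Q$, and $\bar h\wedge\bar x\neq0$. The vectors $h,x,\varepsilon_1,\varepsilon_2$ are independent, so $(a\wedge b)\wedge(a\wedge b)=0$ forces $\mu=0$.

Every independent commuting pair therefore spans either $\Pi_0$ or a *rhombus plane*, meaning a plane $\Pi$ with $h\in\Pi\subset Q$ for some rhombus. The planes $\Pi_T$ of the faces are rhombus planes.

*Intersections.* Projection is injective on each $Q$, so $\Pi_0$ meets every rhombus plane only in zero. Let $x\ne0$ lie in a rhombus plane. There are three cases:

- If the support of $\bar x$ contains two nonadjacent vertices, it determines the rhombus, and the plane is $\operatorname{span}(h,x)$.
- If the support is the vertex set of a face $T$, the plane is $\Pi_T$.
- Otherwise, $x$ is a multiple of an edge vector.

Distinct rhombus planes thus meet only in zero or along the line of an edge vector. A rhombus plane other than a $\Pi_T$ contains exactly one such line. Projecting to $\mathbb Z^V$ also shows that edge vectors are primitive, and that $G\cap Q$ and $G\cap\Pi_T$ are generated by their edge vectors. Since $h$ commutes with every edge of its rhombus, $G\cap\Pi$ is a commuting group for each rhombus plane $\Pi$.

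*Omitting one face.* Fix any face $T^*$. Choose values on the edges, changing sign under reversal, that satisfy Eq. (5) on every other face. To do so, root a spanning tree of the dual graph at $T^*$ and set the values on non-tree edges to zero. Then work inward from the leaves, using each face's parent edge to satisfy its equation.

These values define a dictionary on $G\cap\Pi_T$ for each $T\ne T^*$. On each rhombus plane that is not a face plane, extend from its one edge line by Lemma 2. The group $G\cap\Pi_0$ embeds in one mode, so it has a dictionary by Lemma 4. Set $f=0$ on all remaining lines. The description of the intersections shows that these definitions agree.

The resulting $f$ is additive on every line, and it satisfies Eq. (1) for every commuting pair that does not span $\Pi_{T^*}$. Any $\ell<2M^2$ commuting pairs leave some face plane unspanned. Choosing that face as $T^*$ satisfies all $\ell$ equations. ∎
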